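# One Instrument for Endogeneity and Sample Selection in Additive Models: Sharp Correlation Thresholds and Minimax Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a single instrument can correct an additive nonparametric regression for both a continuous endogenous regressor and sample selection. The exogenous covariates are bounded and independent of the two first-stage errors, the endogenous regressor is always observed, and the outcome error has $q\ge2$ moments. If the instrument shifts the two first stages proportionally, as it does when they are linear, the usual control function argument leaves one slope undetermined. Under regularity and rank conditions, we show that this slope is identified if and only if a conditional Mills ratio of the first-stage errors fails a $q$th moment condition. For normal first-stage errors with squared correlation $\rho^2$, the threshold is $\rho^2=1/q$ under mean independence of the outcome error and $\rho^2=1/(q+1)$ under full independence. In the normal case, with known $\rho$ and a control function that is smooth on a fixed window, we find the minimax $L_2$ rate up to a factor $n^{o(1)}$. With finite variance, mean independence and two derivatives, it is $n^{-2/5}+n^{1/2-\rho^2+o(1)}$ for $\rho^2>1/2$. The oracle rate is then attainable if $\rho^2>9/10$ and unattainable if $\rho^2<9/10$. We also show that, in the normal case with $\rho^2>1/q$, a control function that is additive in the propensity score and the first-stage residual cannot depend on the propensity score.

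**Keywords:** Additive Regression, Sample Selection, Endogeneity, Exclusion Restriction, Identification at Infinity, Minimax Rate

**JEL Classification Codes:** C14, C24, C36

## 1 Introduction

Endogeneity and sample selection are usually corrected with one excluded variable each. Ozabaci (n.d.) proposes an additive nonparametric model with both problems. That paper states that one excluded variable suffices for identification, and that the components and their gradients can be estimated as accurately as in a one-dimensional regression. Its application has no instrument reserved for selection. We determine how far these two conclusions, identification and the oracle rate, can be pushed.

The difficulty is visible with linear first stages. The instrument moves the endogenous regressor and the selection index in a fixed proportion. A change in the structural slope can therefore be offset by a change in the selection correction, and the model appears to be one instrument short.

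This count misses a source of information that exists only because both problems are present. The first stage of the endogenous regressor reveals its residual $U$. If $U$ is correlated with the selection error, units with extreme $U$ are almost always selected. For those units, a false selection correction must be produced by the few whose selection the instrument changes, and their outcome errors must be very large. An unconditional moment bound may rule this out. Whether it does is a quantitative question, because $U$ is not an instrument: the outcome error may depend on it arbitrarily, and extreme values of $U$ are themselves rare.

We give four results.

1. Under smoothness and a rank condition on the first stages, we give a necessary and sufficient condition for identification. It allows general dependence between the first-stage errors and involves only identified objects.
2. For normal first-stage errors, we find the correlation beyond which an additive control function cannot contain a selection term.
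3. For normal first-stage errors, we prove a minimax lower bound for the components and their gradients.
4. We construct an estimator that attains this bound up to $n^{o(1)}$, with both first stages estimated nonparametrically. It uses the correlation and the constants of the model class. It also needs a smooth control function and a bounded conditional second moment on a fixed window of residuals.

Section 2 describes the models and earlier work. Section 3 gives the estimator, Section 4 states the theorems, and Section 5 concludes. Assumptions and proofs are in the appendix.

## 2 Methodology

Newey et al. (1999) developed the nonparametric control function approach, and Das et al. (2003) combined it with sample selection. Ozabaci et al. (2014) imposed additivity to obtain oracle estimators without selection, and Ozabaci (n.d.) added selection.

There are several known substitutes for a selection instrument. Escanciano et al. (2016), Pan and Zhang (2024) and Kim and Lee (2026) use nonlinearity of the selection index. Song (2026) obtains minimax slope rates when the outcome and selection errors are jointly normal. D'Haultfœuille and Maurel (2013) assume that selection ceases to depend on the covariates at extreme outcomes. Without such restrictions, Lee (2009) and Honoré and Hu (2020) obtain bounds. Our results cover linear indices and leave the shape of the outcome error distribution unrestricted.

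The closest idea is identification at infinity (Chamberlain 1986; Andrews and Schafgans 1998), which uses an *exogenous* index that drives the selection probability to one. Khan and Tamer (2010) show that the resulting rates depend on tail thickness, and Goh (2018) gives minimax rates for the intercept under smoothness conditions. Here the propensity score is bounded away from one, and the variable that goes to infinity is an *error*. Selection with probability tending to one then does not suffice for identification. To our knowledge, the criteria, thresholds and exponents below are new.

Let $Z=(Z_1,\dots,Z_d)\in[0,1]^d$ with $d\ge2$ fixed. We observe $(Y,D,X,Z)$ from

$$
\begin{cases}
Y^*=g_0(X)+G(Z)+\varepsilon, & G(z)=\sum_{j=1}^{d-1}g_j(z_j),\\
X=\pi(Z)+U, & \pi(z)=\mu_\pi+\sum_{j=1}^d\pi_j(z_j),\\
D=1\{V<m(Z)\}, & m(z)=\mu_m+\sum_{j=1}^d m_j(z_j),\\
Y=DY^*.
\end{cases}\tag{2.1}
$$

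The only excluded variable is $Z_d$. Every component integrates to zero over $[0,1]$, and $\varepsilon$ absorbs the outcome intercept. The target is $g=(g_0,\dots,g_{d-1})$. The pair $(U,V)$ is independent of $Z$, and $E[|\varepsilon|^q\mid Z]\le B$ for some $q\ge2$.

Let $I=[t_0,t_1]$ be the range of $m$. Let $F(t|u)$ and $f(t|u)$ be the distribution function and density of $V$ given $U=u$. The conditional Mills ratio is

$$M(t,u)=F(t|u)/f(t|u).$$

### 2.1 Model MI: Mean Independence

Here $E[\varepsilon\mid Z,U,V]=\ell(U,V)$ for an unknown $\ell$. With the control function $\lambda(t,u)=E[\ell(U,V)\mid V<t,U=u]$,

$$E[Y\mid X=x,Z=z,D=1]=g_0(x)+G(z)+\lambda(m(z),x-\pi(z)).\tag{2.2}$$

Ozabaci (n.d.) assumes an additive control function. Since the propensity score is a strictly increasing function of $m(Z)$, that assumption reads

$$E[\varepsilon\mid Z,U,D=1]=\lambda_1(m(Z))+\lambda_2(U).\tag{2.3}$$

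We do not impose (2.3), for a reason given by Theorem 4.2.

### 2.2 Model FI: Full Independence

Here $(\varepsilon,U,V)$ is independent of $Z$. This is a submodel of MI.

When $(U,V)$ is standard bivariate normal with correlation $-\rho$, put $\alpha=\rho^2/(1-\rho^2)$ and

$$
\nu=\begin{cases}\{(q-1)\alpha-1\}/q&\text{in MI},\\ (q\alpha-1)/q&\text{in FI},\end{cases}
\qquad \kappa=\frac{\nu}{1+2/q+2\nu}.
$$

Explicitly,

$$\kappa_{\rm MI}=\frac{q\rho^2-1}{q+(q-2)\rho^2},\qquad \kappa_{\rm FI}=\frac{(q+1)\rho^2-1}{q(1+\rho^2)}.\tag{2.4}$$

## 3 Estimation

Suppose that $(U,V)$ is normal, $\kappa>0$, and the components have $s\ge2$ derivatives. Take a sample of size $2n$ and set

$$\delta_n=n^{-s/(2s+1)},\qquad p=n^{-1/(1+2/q+2\nu)},\qquad T=\sqrt{2\log(1/p)}.\tag{3.1}$$

Then $p^\nu=(np^{1+2/q})^{-1/2}=n^{-\kappa}$.

Fix a nondecreasing $C^2$ function $K$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let

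$$\bar p=E K(U-T),\qquad w(u)=K(u-T)/\bar p,\qquad H=\bar p^{-1/q}\log n .$$

In MI put $\psi(y)=y$. In FI put $\psi(y)=H\tanh(y/H)$.

**Step 1.** On the first half of the sample, fit $E[X|Z]$, $E[D|Z]$ and (2.2) as in Lemma 6.3. This gives pilots $(\tilde\pi,\tilde m,\tilde g,\tilde\lambda)$. The pilot $\tilde g$ need not be consistent, but its error is described, up to $O_P(\delta_n)$, by two scalars.

**Step 2.** Index the second half by $i=1,\dots,n$. Let $b=(d+1)B$. Split $[-b,b]$ into $\lceil\log n\rceil$ equal coarse cells, and split each of them into $\lceil\sqrt n\rceil$ equal fine cells. Assign observations to cells by $\tilde\pi(Z_i)$. Let $a_i$ be $\tilde m(Z_i)$ minus its fine-cell average. Reset $a_i$ to zero throughout any coarse cell in which $\sum a_i^2<n/\log^2n$.

**Step 3.** Within each coarse cell, regress $X_i-\tilde\pi(Z_i)$ on $a_i$ without an intercept, using slope zero in reset cells. Call the residuals $\tilde U_i$.

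**Step 4.** For a sufficiently large constant $C_0$, let $\hat c_2$ minimize $|S(c)|$ over $|c|\le C_0$, where

$$S(c)=\frac1n\sum_{i=1}^n a_iD_i\,w(\tilde U_i)\,\psi\big(Y_i-\tilde G(Z_i)-c\,\tilde m(Z_i)\big).$$

Put $\hat c_1=\hat c_2\int_0^1\tilde m_d\tilde\pi_d\big/\int_0^1\tilde\pi_d^2$. The estimates are

$$\hat g_0(x)=\tilde g_0(x)+\hat c_1(x-\tfrac12),\qquad \hat g_j=\tilde g_j-\hat c_1\tilde\pi_j+\hat c_2\tilde m_j\quad(1\le j<d).$$

Gradients are estimated by differentiation.

Smooth tail weights are due to Andrews and Schafgans (1998). Step 2 differences out an unknown function of an estimated index, as in Ahn and Powell (1993). Step 3 is a targeting step in the sense of van der Laan and Rubin (2006). It removes the leading effect of first-stage error, which the tail weight can amplify by a power of $n$.

## 4 Asymptotic Properties

A *first stage* consists of $\pi$, $m$ and the laws of $Z$ and $(U,V)$. We say that $g$ is *identified* at a first stage if every structure with that first stage has the same $g$ as every observationally equivalent structure. Here structures range over the given model under Assumptions A1–A3, with any finite $B$.

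**Theorem 4.1** *Under Assumptions A1–A3:*

*(i) If $\pi_d$ is not a multiple of $m_d$, then $g$ is identified in both models.*

*(ii) If $\pi_d$ is a multiple of $m_d$, then $g$ is identified if and only if*

$$E\big[M(V,U)^q\,1\{V\in I\}\big]=\infty\ \text{ in MI},\qquad E\Big[\max_{t\in I}M(t,U)^q\Big]=\infty\ \text{ in FI}.$$

*(iii) Suppose also that $(U,V)$ is normal (A4). Let $\rho_*^2=1/q$ in MI and $\rho_*^2=1/(q+1)$ in FI. In case (ii), $g$ is identified if $\rho^2>\rho_*^2$ and is not identified if $\rho^2<\rho_*^2$. At $\rho^2=\rho_*^2$, it is identified if and only if the largest propensity score is at least $1/2$.*

Part (i) is identification by functional form, in the spirit of Escanciano et al. (2016). Parts (ii) and (iii) concern the case where functional form gives nothing. For every $\rho>0$ the selection probability tends to one as $U\to\infty$, yet identification holds only from the threshold on.

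The same ratio limits the additive specification (2.3).

**Theorem 4.2** *Under Assumptions A1–A4, in either model:*

*(i) If $\rho^2>1/q$ and (2.3) holds, then $\lambda_1(m(Z))$ is almost surely constant.*

*(ii) If $\rho^2<1/q$, then (2.3) can hold with any $\lambda_1\in C^1(I)$ and any $\lambda_2$ such that $E|\lambda_2(U)|^q<\infty$, for a suitable finite $B$.*

The conditioning in (2.3) is unchanged by a strictly monotone transformation of $U$. The theorem therefore also covers a bounded $U$ joined to $V$ by a Gaussian copula. If $\varepsilon$ has all moments, any nonzero correlation removes the selection term from (2.3).

We turn to rates. For each model, let $\mathcal P$ be the class of structures satisfying A1–A5 with given $(d,s,q,\rho,B,Q)$. For $k=0,1$, the loss is

$$\mathcal L_k(\hat g)=\sum_{j=0}^{d-1}\|\hat g_j^{(k)}-g_j^{(k)}\|_{L_2[0,1]}.$$

**Theorem 4.3** *Let $B$ exceed a constant that depends only on $q$.*

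*(i) If $\kappa\le0$, then $\mathcal P$ contains two observationally equivalent structures that satisfy (2.3) and have different $g_0$ and different $g_1$.*

*(ii) If $\kappa>0$, there is $C<\infty$ such that, for $k=0,1$,*

$$\liminf_{n\to\infty}\ \inf_{\hat g}\ \sup_{\mathcal P}\ P\Big(\mathcal L_k(\hat g)\ge C^{-1}n^{-\frac{s-k}{2s+1}}+n^{-\kappa}e^{-C\sqrt{\log n}}\Big)>0 .$$

The second term arises even when the first stage is known and $g$, $\pi$ and $m$ are linear. The structures that produce it satisfy (2.3) on $\{U\le T\}$, an event whose probability tends to one, but they do not both satisfy it everywhere.

**Theorem 4.4** *If $\kappa>0$, there is $C<\infty$ such that the estimator of Section 3 satisfies, uniformly over $\mathcal P$ and for $k=0,1$,*

$$\mathcal L_k(\hat g)=O_P\Big(n^{-\frac{s-k}{2s+1}}+n^{-\kappa}e^{C\sqrt{\log n}}\Big).$$

For $\kappa>0$, the minimax exponent is thus $\min\{(s-k)/(2s+1),\kappa\}$, whatever the dimension $d$. When $\kappa$ is strictly the larger number, the oracle rate holds with no logarithmic loss. When it is strictly the smaller, no estimator attains that rate uniformly.

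**Table 1: Critical values of $\rho^2$ with finite variance and two derivatives ($q=s=2$)**

| Model | $\kappa$ | Identification | Gradients at rate $n^{-1/5}$ | Functions at rate $n^{-2/5}$ |
|---|---|---|---|---|
| MI | $\rho^2-\frac12$ | $1/2$ | $7/10$ | $9/10$ |
| FI | $\frac{3\rho^2-1}{2(1+\rho^2)}$ | $1/3$ | $7/13$ | $9/11$ |

Both exponents in (2.4) are below $\rho^2/(1+\rho^2)$ and converge to it as $q\to\infty$. Hence no finite number of moments yields the rate $n^{-2/5}$ when $\rho^2\le2/3$.

## 5 Conclusion

The residual of an endogenous regressor can take the place of a selection instrument. In the additive model with proportional instrument effects, it does so exactly when the conditional Mills ratio fails the relevant moment condition. For normal first-stage errors this gives explicit thresholds for identification and for the oracle rate.

Our results concern a continuous endogenous regressor. They give rates and not limit distributions. They leave open the factor $e^{O(\sqrt{\log n})}$, and hence the oracle rate exactly at its threshold. The pilot in Lemma 6.3 is not computationally efficient, but any pilot with the properties stated there can replace it.

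## References

Ahn, H., and Powell, J. L. (1993), "Semiparametric Estimation of Censored Selection Models with a Nonparametric Selection Mechanism," *Journal of Econometrics*, 58, 3-29.

Andrews, D. W. K., and Schafgans, M. M. A. (1998), "Semiparametric Estimation of the Intercept of a Sample Selection Model," *Review of Economic Studies*, 65, 497-517.

Chamberlain, G. (1986), "Asymptotic Efficiency in Semi-parametric Models with Censoring," *Journal of Econometrics*, 32, 189-218.

Das, M., Newey, W. K., and Vella, F. (2003), "Nonparametric Estimation of Sample Selection Models," *Review of Economic Studies*, 70, 33-58.

D'Haultfœuille, X., and Maurel, A. (2013), "Another Look at the Identification at Infinity of Sample Selection Models," *Econometric Theory*, 29, 213-224.

Escanciano, J. C., Jacho-Chávez, D., and Lewbel, A. (2016), "Identification and Estimation of Semiparametric Two-Step Models," *Quantitative Economics*, 7, 561-589.

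Goh, C. (2018), "Rate-Optimal Estimation of the Intercept in a Semiparametric Sample-Selection Model," arXiv:1710.01423.

Heckman, J. J., and Vytlacil, E. J. (1999), "Local Instrumental Variables and Latent Variable Models for Identifying and Bounding Treatment Effects," *Proceedings of the National Academy of Sciences*, 96, 4730-4734.

Honoré, B. E., and Hu, L. (2020), "Selection Without Exclusion," *Econometrica*, 88, 1007-1029.

Khan, S., and Tamer, E. (2010), "Irregular Identification, Support Conditions, and Inverse Weight Estimation," *Econometrica*, 78, 2021-2042.

Kim, D., and Lee, Y. J. (2026), "Point-Identifying Semiparametric Sample Selection Models with No Excluded Variable," arXiv:2502.05353.

Lee, D. S. (2009), "Training, Wages, and Sample Selection: Estimating Sharp Bounds on Treatment Effects," *Review of Economic Studies*, 76, 1071-1102.

Lugosi, G., and Mendelson, S. (2020), "Risk Minimization by Median-of-Means Tournaments," *Journal of the European Mathematical Society*, 22, 925-965.

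Newey, W. K., Powell, J. L., and Vella, F. (1999), "Nonparametric Estimation of Triangular Simultaneous Equations Models," *Econometrica*, 67, 565-603.

Ozabaci, D. (n.d.), "Additive Nonparametric Sample Selection Models with Endogeneity," preliminary working paper, University of Connecticut.

Ozabaci, D., Henderson, D. J., and Su, L. (2014), "Additive Nonparametric Regression in the Presence of Endogenous Regressors," *Journal of Business & Economic Statistics*, 32, 555-575.

Pan, Z., and Zhang, Y. (2024), "Locally Robust Semiparametric Estimation of Sample Selection Models without Exclusion Restrictions," arXiv:2412.01208.

Song, Z. (2026), "Minimax Slope Estimation and Support Recovery under Weak Gaussian Selection," arXiv:2610.24749.

Stone, C. J. (1982), "Optimal Global Rates of Convergence for Nonparametric Regression," *Annals of Statistics*, 10, 1040-1053.

van der Laan, M. J., and Rubin, D. (2006), "Targeted Maximum Likelihood Learning," *International Journal of Biostatistics*, 2, Article 11.

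van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Yatracos, Y. G. (1985), "Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy," *Annals of Statistics*, 13, 768-774.

## 6 Appendix

### 6.1 List of Terms

- $b=(d+1)B$ bounds $|\pi|$ and $|m|$, and $J=[-2b,2b]$.
- $\|\cdot\|$ is the Lebesgue $L_2$ norm on a function's domain, and $\|\cdot\|_q$ is the $L_q$ norm of a random variable.
- $\Phi$ and $\phi$ are the standard normal distribution function and density.
- $C$ is a constant depending only on the constants of the class, and $\Lambda_n$ is a factor $e^{C\sqrt{\log n}}$. Both may change between occurrences.
- For $0<T\le\infty$, $\Xi(T)$ is $\|M(V,U)1\{V\in I,U\le T\}\|_q$ in MI and $\|\max_{t\in I}M(t,U)1\{U\le T\}\|_q$ in FI.

### 6.2 Assumptions

**Assumption A1.** (i) The observations are IID. The density of $Z$ lies in $[1/B,B]$, $(U,V)$ is independent of $Z$, and $E[|\varepsilon|^q|Z]\le B$. (ii) $U$ has a positive density on $\mathbb R$, with $EU=0$ and $E|U|^q<\infty$. The marginal law of $V$ is known. (iii) $f(t|u)$ is positive and continuous on $\mathbb R^2$, and $M$ is bounded on $\{(t,u)\in I\times\mathbb R:F(t|u)\le1/2\}$.

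**Assumption A2.** For an integer $s\ge2$, all components are $C^s$ with derivatives of orders $1,\dots,s$ bounded by $B$. For $g_0$ this holds on $\mathbb R$. Also $|\mu_\pi|,|\mu_m|\le B$.

**Assumption A3.** On a fixed nondegenerate rectangle $Q=Q_1\times Q_d$ of values of $(z_1,z_d)$, each of $|m_1'|$, $|m_d'|$, $|\pi_d'|$ and $|\pi_1'm_d'-\pi_d'm_1'|$ is at least $1/B$.

**Assumption A4.** $(U,V)$ is standard bivariate normal with correlation $-\rho$, where $0\le\rho<1$.

**Assumption A5.** (i) On $I\times[-3b,3b]$, $\lambda(t,u)=\lambda_1(t)+\lambda_2(u)+\lambda_{12}(t,u)$. These three functions have $C^s$, $C^s$ and $C^{2s}$ norms at most $B$ on $[-b,b]\times[-3b,3b]$. (ii) $E[\varepsilon^2|Z,U,D=1]\le B$ when $|U|\le3b$.

A3 is not a second exclusion restriction, because $Z_1$ enters the outcome equation. The sign in A4 only fixes which tail of $U$ is used. A4 implies A1(ii) and A1(iii). A5 does not restrict the tail.

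### 6.3 Lemmas

The first lemma is an $L_2$ stability bound for Pexider's functional equation.

**Lemma 6.1** *Let $I_1,I_2$ be compact intervals, let $\varphi\in C^1(I_1)$, and let $\vartheta$ be a smooth probability density supported inside $I_2$. For bounded Borel functions $A,A^*,L$, put $\Psi(x,t)=A(x)+A^*(t)+L(\varphi(x)+t)$ and $c=-\int A^*\vartheta'$. Then*

$$\inf_{c_0}\|A-c\varphi-c_0\|\le C\|\Psi\|,$$

*where $C$ depends only on bounds for $|I_1|$, $\|\varphi'\|_\infty$, $\|\vartheta\|$ and $\|\vartheta'\|$.*

**Proof.** The function $\bar L(y)=\int L(y+t)\vartheta(t)dt$ is smooth, with $\bar L'(y)=-\int L(y+t)\vartheta'(t)dt$. Hence

$$\Psi_0:=\int\Psi\vartheta\,dt=A+\bar L(\varphi)+\text{const},\qquad \Psi_1:=\int\Psi\vartheta'\,dt=-c-\bar L'(\varphi).$$

Multiply the second identity by $\varphi'$, integrate, and add the first. This gives $A-c\varphi=\text{const}+\Psi_0+\int^x\Psi_1\varphi'$. Now apply Cauchy–Schwarz. ■

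**Lemma 6.2** *Let $(\pi,m)$ satisfy A2 and A3. Let $\Delta_0$ on $J$ and $\Delta_1,\dots,\Delta_{d-1}$ on $[0,1]$ be continuous, each with zero integral over $[0,1]$, and set $\Delta_d=0$. For bounded Borel $L$, define on $J\times[0,1]^d$*

$$\Psi(x,z)=\Delta_0(x)+\sum_{j=1}^{d}\Delta_j(z_j)+L(m(z),x-\pi(z)).$$

*Then there are $c_1,c_2$ such that*

$$\|\Delta_0-c_1(x-\tfrac12)\|+\sum_{j=1}^d\|\Delta_j+c_1\pi_j-c_2m_j\|\le C\|\Psi\|.\tag{6.1}$$

*Under A1(i), also $E[\{m(Z)-\varphi(\pi(Z))\}^2]\ge1/C$ for every Borel $\varphi$.*

**Proof.** Fix the coordinates other than $z_1,z_d$. By A2, A3 and the inverse function theorem, $(z_1,z_d)\mapsto(\pi,m)$ maps a subset of $Q$ diffeomorphically onto a square of side $1/C$. Its absolute Jacobian lies in $[1/C,C]$. Changing variables proves the last claim.

By Fubini's theorem, there is a curve on which $m$ is constant, $y=\pi(z)$ covers an interval of length $1/C$, and $\iint\Psi^2\,dx\,dy\le C\|\Psi\|^2$. Apply Lemma 6.1 on this curve with $\varphi(x)=x$ and $t=-y$. This bounds the first term of (6.1), since centering removes $c_0$.

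Now put $x=\pi(z)+u$, replace $\Delta_0$ by its affine approximation, and integrate over $u\in[0,1]$. With $A_j=\Delta_j+c_1\pi_j$ and some bounded $L_1$, we obtain

$$\Big\|\sum_{j=1}^dA_j+L_1(m)\Big\|\le C\|\Psi\|.$$

For $j<d$, integrate out all coordinates except $z_j,z_d$, and substitute $t=m_d(z_d)$ on $Q_d$. Lemma 6.1 and centering give $\|A_j-c_2m_j\|\le C\|\Psi\|$. The constant $c_2=-\int(A_d\circ m_d^{-1})\vartheta'$ does not depend on $j$.

Exchanging the roles of coordinates $1$ and $d$ gives $\|A_d-c_2^*m_d\|\le C\|\Psi\|$. Here $c_2^*=-\int(A_1\circ m_1^{-1})\vartheta_1'$ for a smooth density $\vartheta_1$ supported inside $m_1(Q_1)$. Since $-\int t\vartheta_1'(t)dt=1$, we have $|c_2^*-c_2|\le C\|A_1-c_2m_1\|\le C\|\Psi\|$. ■

The next lemma combines minimum distance estimation (Yatracos 1985) with medians of means (see Lugosi and Mendelson 2020).

**Lemma 6.3** *Let $\Theta$ be the set of tuples $(\pi,m,g,\lambda)$ satisfying A2, A3 and the smoothness bounds in A5(i). There is an estimator with values in $\Theta$ whose $L_2$ errors for $\pi$, for $m$, and for the regression (2.2) on $J\times[0,1]^d$ are at most $C\delta_n$, with probability tending to one uniformly over $\mathcal P$.*

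**Proof.** A bounded ball of $C^a$ functions on an $l$-dimensional box has sup-norm metric entropy $O(\delta^{-l/a})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). So $\Theta$, with $g_0$ restricted to $J$, contains a $\delta_n$-net $\Theta_n$ with $\log|\Theta_n|\le C\delta_n^{-1/s}=Cn\delta_n^2$.

Consider the regressions of $X$ on $Z$, of $D$ on $Z$, and (2.2). In each, write $\mathsf Y$ for the response and $R_\theta$ for the regression function implied by $\theta\in\Theta$. Let $\iota=1$ in the first two and $\iota=D1\{X\in J\}$ in the third. On $\{\iota=1\}$, the regressors have a subdensity in $[1/C,C]$, and $\mathsf Y$ has a bounded conditional second moment. The map $\theta\mapsto R_\theta$ is Lipschitz in sup norm.

Let $\upsilon_{\theta\theta'}=(R_{\theta'}-R_\theta)/\|R_{\theta'}-R_\theta\|$, with $0/0=0$. The variable $\iota(\mathsf Y-R_\theta)\upsilon_{\theta\theta'}$ has variance at most $C$. Estimate its mean by the median of $N_0=\lceil C'n\delta_n^2\rceil$ block means. By Chebyshev's and Hoeffding's inequalities, the error is at most $C\delta_n$ with probability at least $1-e^{-N_0/8}$. For large $C'$, a union bound covers all pairs in $\Theta_n$ and all three regressions.

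Choose $\tilde\theta\in\Theta_n$ to minimize the largest absolute estimate over $\theta'\in\Theta_n$ and the three regressions. The criterion is at most $C\delta_n$ at a net point $\theta^*$ next to the truth, and hence also at $\tilde\theta$. For each true regression function $R$,

$$C\delta_n\ge E[\iota(R-R_{\tilde\theta})\upsilon_{\tilde\theta\theta^*}]\ge C^{-1}\|R_{\theta^*}-R_{\tilde\theta}\|-C\delta_n .$$

Finally, $\Phi^{-1}$ is Lipschitz on $\Phi([-b,b])$, which gives the bound for $m$. ■

**Lemma 6.4** *Under A4, $\Xi(\infty)=\infty$ if and only if either $\nu>0$, or $\nu=0$ and $t_1\ge0$. If $\nu>0$, then $\Xi(T)\le e^{CT+\nu T^2/2}$ for $T\ge1$.*

**Proof.** Let $\sigma^2=1-\rho^2$ and $y=(t+\rho u)/\sigma$. Then $f(t|u)=\phi(y)/\sigma$ and $M=\sigma\Phi(y)/\phi(y)$. So $M$ is bounded for $y\le0$ and has exact order $e^{y^2/2}$ for $y\ge0$. Up to bounded additive terms and constant factors, $\Xi(T)^q$ is

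$$\int_I\int_0^T e^{(q-1)(t+\rho u)^2/(2\sigma^2)-u^2/2}\,du\,dt\ \text{ in MI},\qquad \int_0^Te^{q(t_1+\rho u)^2/(2\sigma^2)-u^2/2}\,du\ \text{ in FI}.$$

In both exponents the coefficient of $u^2$ is $q\nu/2$, which settles $\nu\ne0$. If $\nu=0$, the exponent is a positive multiple of $tu$ (respectively $t_1u$) plus a bounded term. Both integrals then diverge exactly when $t_1\ge0$. For MI with $t_1=0$, this uses $\int_I|t|^{-1}dt=\infty$. ■

The last lemma supplies the structures that cannot be told apart. Its FI part uses the requirement that outcome subdensities increase with the selection index, on which the bounds of Honoré and Hu (2020) are based.

**Lemma 6.5** *Fix a first stage satisfying A1–A3 with $\pi_d=\tau m_d$. Let $r>0$, $0<T\le\infty$ and $\omega_+\ge1$, with $\Xi(T)<\infty$. Each model contains a structure $P_0$ with $g=0$ and a structure $P_r$ with*

$$g_0(x)=(r/\tau)(x-\tfrac12),\qquad g_j=r(m_j-\pi_j/\tau),$$

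*that have the following properties.*

*(i) In both, $E[|\varepsilon|^q|Z]^{1/q}\le C_q\{1+\omega_+P(U>T)^{1/q}+r\,\Xi(T)\}+O(r)$, where $C_q$ depends only on $q$.*

*(ii) The Kullback–Leibler divergence between the observed laws is at most $r^2b^2P(U>T)/\omega_+^2$.*

*(iii) For $u\le T$, both control functions are affine in $(t,u)$, with coefficients $O(r)$. As $r\to0$, $E[\varepsilon^2|Z,U=u,D=1]\le4+o(1)$ uniformly on bounded sets of such $u$.*

**Proof.** Under $P_r$, $g_0(X)+G(Z)=rm(Z)+(r/\tau)U+c_3$ for a constant $c_3=O(r)$. We take $\varepsilon=e^0$ under $P_0$ and $\varepsilon=e^r-(r/\tau)U-c_3$ under $P_r$. The latent outcomes are then $e^0$ and $rm(Z)+e^r$.

Let $\chi(u)=1\{u\le T\}$. Let $\xi$ be an independent standard logistic variable with density $\eta$. It satisfies $|\eta'|\le\eta$, $|(\log\eta)''|\le1/2$ and $E\xi^2<4$. Put $\omega(u)=\omega_+$ for $u>T$.

*Model MI.* Put $\omega(u)=1$ for $u\le T$, and

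$$\ell_r(u,v)=-r\chi(u)\big[t_01\{v\le t_0\}+\{v+M(v,u)\}1\{t_0<v\le t_1\}\big].$$

Since $\partial_t\{tF(t|u)\}=\{t+M(t,u)\}f(t|u)$, we have $E[\ell_r(U,V)|V<t,U=u]=-r\chi(u)t$ for $t\in I$.

Given $(Z,U)$, draw $V'$ from the law of $V$ conditional on $V<m(Z)$, independently of $(V,\xi)$. Define

$$e^r=\ell_r(U,V)+\omega(U)\xi,\qquad e^0=D\{\ell_r(U,V')+r\chi(U)m(Z)\}+\omega(U)\xi .$$

Then $E[e^r|Z,U,V]=\ell_r(U,V)$ and $E[e^0|Z,U,V]=0$, so both structures are in MI. Given $(Z,U)$ and $D=1$, $V'$ has the same law as $V$. This and Minkowski's inequality give (i). It also shows that the selected outcomes have the same conditional law under $P_0$ and $P_r$ when $U\le T$.

*Model FI.* Put $\omega(u)=1+r\max_{t\in I}M(t,u)$ for $u\le T$, and write $\eta_\omega(y)=\eta(y/\omega)/\omega$. Let $e^0=\omega(U)\xi$. Given $(U,V)=(u,v)$, and independently of $Z$, let $e^r$ have density

$$
\begin{cases}
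\eta_\omega(y+r\chi t_0),&v\le t_0,\\
\eta_\omega(y+r\chi v)+r\chi M(v,u)\,\eta_\omega'(y+r\chi v),&t_0<v\le t_1,\\
\eta_\omega(y),&v>t_1.
\end{cases}
$$

The middle expression integrates to one. It lies between $0$ and $2\eta_\omega(y+r\chi v)$ because $r\chi M\le\omega$. So it is a density, and (i) follows.

Multiplied by $f(v|u)$, the middle expression equals $\partial_v\{F(v|u)\eta_\omega(y+r\chi v)\}$. Thus, given $U=u$ and $V<t$ with $t\in I$, $e^r$ has the law of $\omega\xi-r\chi t$. Again the selected outcomes have the same conditional law when $U\le T$.

*Both models.* When $U>T$, the selected outcomes have the laws of $\omega_+\xi$ and $rm(Z)+\omega_+\xi$. A logistic shift of size $x$ has divergence at most $x^2/4$, and the law of $(D,X,Z)$ is the same in both structures. This proves (ii).

For $u\le T$, the control functions are $0$ and $-rt-(r/\tau)u-c_3$. Since $M$ is bounded on compact sets, (iii) follows. ■

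### 6.4 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** Take two observationally equivalent structures and mark the second by $\circ$. They share $\pi=E[X|Z]$, the residual $U$ and the index $m$. They also share $F(t|u)$ for $t\in I$, since $P(D=1|Z,U)=F(m(Z)|U)$.

Let $\Delta_j=g_j^\circ-g_j$ and $L=\lambda^\circ-\lambda$. For almost every $u$, $L(\cdot,u)$ is continuous on $I$. So (2.2) gives

$$\Delta_0(\pi(z)+u)+\sum_{j=1}^{d-1}\Delta_j(z_j)+L(m(z),u)=0$$

for almost every $u$ and all $z$. In particular, $L$ is locally bounded on $I\times\mathbb R$ outside a null set of $u$. Lemma 6.2, with $B$ arbitrarily large, yields

$$\Delta_0(x)=c_1(x-\tfrac12),\qquad \Delta_j=c_2m_j-c_1\pi_j,\qquad c_1\pi_d=c_2m_d .$$

Neither $\pi_d$ nor $m_d$ vanishes identically. In case (i), this forces $c_1=c_2=0$.

In case (ii), suppose $g\ne g^\circ$, so that $c:=c_2\ne0$. We show that $\Xi(\infty)<\infty$. The second latent outcome is

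$$g_0(X)+G(Z)+c\,m(Z)+e^\circ,\qquad e^\circ=\varepsilon^\circ+c_1U+\text{const}\in L_q .$$

By observational equivalence and weak continuity in $t$, for almost every $u$ and all $t\in I$,

$$P(\varepsilon\in\cdot\,,V<t\mid U=u)=P(e^\circ+ct\in\cdot\,,V^\circ<t\mid U=u).\tag{6.2}$$

*Model MI.* Take means in (6.2) and differentiate in $t$, as in the local instrumental variable identity of Heckman and Vytlacil (1999). For almost all $(t,u)\in I\times\mathbb R$,

$$\ell(u,t)-E[e^\circ|U=u,V^\circ=t]=c\,\{t+M(t,u)\}.$$

Both terms on the left are in $L_q$, and $I$ is bounded. Hence $\Xi(\infty)<\infty$.

*Model FI.* Fix $u$. Let $\varsigma(u)^q=1+4E[|\varepsilon|^q|U=u]$ and $\varphi(y)=\tanh(y/\varsigma)$. Integrate $\varphi$ against (6.2) at $t$ and at $t'$, and subtract. Since $|\varphi|\le1$,

$$\big|E[\{\varphi(e^\circ+ct')-\varphi(e^\circ+ct)\}1\{V^\circ<t\}\mid U=u]\big|\le2|F(t'|u)-F(t|u)|.$$

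Divide by $|t'-t|$, let $t'\to t$, and use (6.2) again. This gives

$$|c|\,E[\varphi'(\varepsilon)\mid V<t,U=u]\le2/M(t,u).$$

If $F(t|u)\ge1/2$, Markov's inequality gives $P(|\varepsilon|\le\varsigma\mid V<t,U=u)\ge1/2$. On $[-\varsigma,\varsigma]$ we have $\varphi'\ge0.4/\varsigma$. Therefore $M(t,u)\le10\varsigma(u)/|c|$. If $F(t|u)<1/2$, then $M$ is bounded by A1(iii). Since $\varsigma(U)\in L_q$, we get $\Xi(\infty)<\infty$.

Conversely, if $\Xi(\infty)<\infty$, Lemma 6.5 with $T=\infty$ gives observationally equivalent structures with different $g$. This proves (ii). Part (iii) follows from Lemma 6.4, because the largest propensity score is $\Phi(t_1)$. ■

**Proof of Theorem 4.2.** (i) For almost every $u$, $\lambda(\cdot,u)$ is absolutely continuous on $I$. So $\lambda_1$ has an absolutely continuous version with $\lambda(t,u)=\lambda_1(t)+\lambda_2(u)$ for all $t\in I$ and almost every $u$. Differentiating $F\lambda=\int^t\ell f$ gives

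$$\ell(u,t)=\lambda(t,u)+\lambda_1'(t)M(t,u).$$

For $u\ge u_0:=-t_0/\rho$, we have $F(t|u)\ge1/2$ on $I$. Jensen's inequality then gives $|\lambda(t,u)|^q\le2E[|\ell(U,V)|^q\mid U=u]$. Hence

$$\int_I|\lambda_1'(t)|^q\int_{u_0}^\infty M(t,u)^qf(t|u)\phi(u)\,du\,dt<\infty .$$

When $\rho^2>1/q$, the calculation in Lemma 6.4 shows that the inner integral is infinite for every $t$. So $\lambda_1'=0$ almost everywhere.

(ii) Take

$$\varepsilon=\lambda_2(U)+\lambda_1(t_0)1\{V\le t_0\}+\{\lambda_1(V)+\lambda_1'(V)M(V,U)\}1\{t_0<V\le t_1\}.$$

This error satisfies FI and (2.3). It is in $L_q$ by the MI case of Lemma 6.4. ■

### 6.5 Proofs of Theorems 4.3 and 4.4

**Proof of Theorem 4.3.** Let $Z$ be uniform, $\pi(z)=z_d$ and $m(z)=z_1+z_d-3$. Then A3 holds, $\tau=1$ and $I=[-3,-1]$. The structures of Lemma 6.5 differ by $r(x-\frac12)$ in both $g_0$ and $g_1$. Their distance in either loss is therefore of order $r$.

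(i) If $\kappa\le0$, then $\nu\le0$. Since $t_1<0$, Lemma 6.4 gives $\Xi(\infty)<\infty$. Take $T=\infty$ and a small fixed $r$. By Lemma 6.5, both structures are in $\mathcal P$, satisfy (2.3), and have the same observed law.

(ii) Take $p$ and $T$ from (3.1), so that $P(U>T)\le p$. Put $\omega_+=p^{-1/q}$ and $r=e^{-CT}p^\nu$, with $C>0$ from Lemma 6.4. Then $r\,\Xi(T)\le1$, $r\to0$ and $T\to\infty$. Both structures are therefore in $\mathcal P$ for large $n$. The divergence between their sample laws is at most

$$2nr^2b^2p^{1+2/q}=2b^2e^{-2CT}\to0 .$$

By Pinsker's inequality, the total variation distance tends to zero. So every estimator has loss at least a constant times $r$, with probability at least $1/2-o(1)$, under one of the two structures. Here $r\ge n^{-\kappa}/\Lambda_n$.

For the first term, take $\varepsilon$ standard normal and independent of $(Z,U,V)$. Reveal $Y^*$ and every component except $g_1$. This is a univariate Gaussian regression with uniform design. Over a $C^s$ ball, the $k$th derivative cannot be estimated in $L_2$, in probability, faster than $n^{-(s-k)/(2s+1)}$ (Stone 1982). Centering does not affect this bound, since the disjoint bumps in its proof can be chosen with integral zero. The larger of the two lower bounds is at least half their sum. ■

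**Proof of Theorem 4.4.** Condition on the first half of the sample, on the event of Lemma 6.3. All bounds below are uniform over $\mathcal P$ and over that event.

*Part 1: the pilot error.* Let $\Delta_j=g_j-\tilde g_j$ and $L=\lambda-\tilde\lambda$. Since $\tilde\lambda$ is Lipschitz, Lemma 6.3 gives $\|\Psi\|\le C\delta_n$ in Lemma 6.2. Centered additive components are orthogonal under Lebesgue measure, so $\|\pi_j-\tilde\pi_j\|+\|m_j-\tilde m_j\|\le C\delta_n$.

The first term of (6.1) shows that $c_1$ is bounded, and the term $j=d$ then shows that $c_2$ is bounded. Take $C_0$ above this bound. It follows that

$$\|\Delta_0-c_1(x-\tfrac12)\|+\sum_{j=1}^d\|\Delta_j+c_1\tilde\pi_j-c_2\tilde m_j\|\le C\delta_n .\tag{6.3}$$

Let $x_i$ be the midpoint of the fine cell of observation $i$. By (6.3) and the Lipschitz property of $g_0$, there is a bounded constant $c_3$ such that

$$Y_i^*-\tilde G(Z_i)-c_2\tilde m(Z_i)=h(x_i,U_i)+\varepsilon_i+\varrho_i,\qquad h(x,u)=g_0(x+u)-c_1x+c_3 .$$

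Here $|\varrho_i|\le\bar\varrho(Z_i)$ for a bounded function $\bar\varrho$ with $\|\bar\varrho\|\le C\delta_n$. The function $h$ is $C$-Lipschitz in $x$, and $|h(x,u)|\le C(1+|u|)$.

*Part 2: the cells.* The $a_i$ are bounded and sum to zero in each fine cell. With probability tending to one,

$$A_n:=n^{-1}\sum a_i\tilde m(Z_i)=n^{-1}\sum a_i^2\ge1/C .\tag{6.4}$$

To see this, first center $\tilde m(Z_i)$ at its population cell mean. The resulting variables are IID and bounded. Their second moment is at least $1/C$, by Lemma 6.2 applied to $(\tilde\pi,\tilde m)$. Passing to sample cell means lowers the sum of squares by a nonnegative amount with expectation $O(\sqrt n\log n)$. Resetting lowers it by $O(n/\log n)$. This proves (6.4).

Let $\zeta_i$ be the residual from the regression in Step 3 with $\pi(Z_i)$ in place of $X_i$. It depends only on $Z_1,\dots,Z_n$, and

$$\sum_{i\in\text{coarse cell}}a_i\zeta_i=0,\qquad n^{-1}\sum\zeta_i^2=O_P(\delta_n^2).\tag{6.5}$$

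By Cauchy–Schwarz, the slopes in these regressions are uniformly $O_P(\delta_n\log n)$. Each component of $\pi-\tilde\pi$ is Lipschitz with $L_2$ norm $O(\delta_n)$, so its sup norm is $O(\delta_n^{2/3})$. Hence $\max_i|\zeta_i|\le n^{-1/4}$ with probability tending to one. We work on that event.

In each retained cell, the slopes obtained from $X_i$ and from $\pi(Z_i)$ differ by $\sum a_iU_i/\sum a_i^2$. This has conditional mean zero and variance at most $n^{-1}\log^2n$. Therefore

$$\max_i|\tilde U_i-U_i-\zeta_i|=O_P(n^{-1/2}\log^2n).\tag{6.6}$$

*Part 3: tail bounds.* We have $p/\Lambda_n\le\bar p\le p$. Put $\bar w(u)=p^{-1}1\{u>T-1\}$. Then $|w^{(l)}(u+\zeta)|\le\Lambda_n\bar w(u)$ for $|\zeta|\le1$ and $l=0,1,2$.

Let $N=1+|U|+|\varepsilon|$. Hölder's inequality gives

$$E\bar w(U)\le\Lambda_n,\qquad E[\bar w(U)N|Z]\le\Lambda_np^{-1/q},\qquad E[\bar w(U)^2N^2|Z]\le\Lambda_np^{-1-2/q}.\tag{6.7}$$

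In particular, $Ew(U+\zeta)=1+o(1)$ uniformly over $|\zeta|\le n^{-1/4}$. Also $D=0$ implies $V\ge-b$, and

$$P(U>T-1,V\ge-b)\le\Phi(1-T)\,\Phi\Big(\frac{b-\rho(T-1)}{\sqrt{1-\rho^2}}\Big)\le\Lambda_np^{1+\alpha}.\tag{6.8}$$

*Part 4: the size of $S(c_2)$.* We make four replacements. Each is bounded by Markov's inequality, conditionally on $Z_1,\dots,Z_n$. Recall that $\psi$ is 1-Lipschitz with $\psi(0)=0$, and that $n^{-1/2}p^{-1/q}\le p^\nu$.

(a) Replace $w(\tilde U_i)$ by $w_i:=w(U_i+\zeta_i)$. By (6.6) and (6.7), the error is $O_P(\Lambda_nn^{-1/2}p^{-1/q})$.

(b) Drop $\varrho_i$. The error is at most $Cn^{-1}\sum w_i\bar\varrho(Z_i)$. This is $O_P(\delta_n)$, because each $w_i$ has conditional mean $1+o(1)$.

(c) Replace $D_i$ by $1$. In MI, Hölder's inequality and (6.8) bound the expected absolute error by $\Lambda_np^{-1}p^{(1+\alpha)(1-1/q)}=\Lambda_np^\nu$. In FI, $|\psi|\le H$ gives the bound $\Lambda_nHp^\alpha\le\Lambda_np^\nu$.

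(d) Replace the remaining average by its conditional mean. Its terms are conditionally independent. By (6.7), its variance is at most $\Lambda_nn^{-1}p^{-1-2/q}=\Lambda_np^{2\nu}$.

The conditional mean is $n^{-1}\sum a_i\Gamma(x_i,\zeta_i)$, where

$$\Gamma(x,\zeta)=E\big[w(U+\zeta)\,\psi(h(x,U)+\varepsilon)\big].$$

The conditioning on $Z$ has disappeared: in MI because $\psi$ is linear and $E[\varepsilon|Z,U]=E[\varepsilon|U]$, and in FI by independence. Taylor's theorem and (6.7) give

$$\Gamma(x_i,\zeta_i)=\Gamma(x_i,0)+\zeta_i\,\partial_\zeta\Gamma(x_i,0)+O(\Lambda_np^{-1/q}\zeta_i^2).$$

The first term is constant on fine cells, so it contributes zero. The remainder contributes $O_P(\Lambda_np^\nu)$, since $\delta_n^2\le n^{-1/2}$.

For the middle term, $w'\ge0$ implies that $\partial_\zeta\Gamma(\cdot,0)$ has Lipschitz constant at most $CEw'(U)$. Gaussian integration by parts and $\bar p\ge P(U>T+1)$ give

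$$Ew'(U)=E[Uw(U)]\le T+1+E[U-T-1\mid U>T+1]\le T+2 .$$

By (6.5), we may subtract the value of $\partial_\zeta\Gamma(\cdot,0)$ at the midpoint of each coarse cell. The middle term thus contributes at most $C(T+2)(\log n)^{-1}n^{-1}\sum|\zeta_i|=O_P(\delta_n)$. Altogether,

$$S(c_2)=O_P(\delta_n+\Lambda_nn^{-\kappa}).\tag{6.9}$$

*Part 5: the slope of $S$.* We have

$$-S'(c)=n^{-1}\sum a_i\tilde m(Z_i)D_i\,w(\tilde U_i)\,\psi'\big(Y_i-\tilde G(Z_i)-c\tilde m(Z_i)\big).$$

The following bounds hold uniformly over $|c|\le C_0$.

- Replacing $w(\tilde U_i)$ by $w_i$ costs $O_P(\Lambda_nn^{-1/2})$.
- Replacing $\psi'$ by $1$ costs $O_P(1/\log n)$. Indeed, $0\le1-\psi'(y)\le|y|/H$, and the argument of $\psi'$ is at most $CN_i$ in absolute value. Since $w_i\le1/\bar p$ and $w_i$ has conditional mean $1+o(1)$, Hölder's inequality bounds the conditional mean of $w_iN_i$ by $C\bar p^{-1/q}$.
- Replacing $D_i$ by $1$ costs $O_P(\Lambda_np^\alpha)=o_P(1)$, by (6.8).

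What remains is $n^{-1}\sum a_i\tilde m(Z_i)w_i$. Its conditional mean is $A_n+o(1)$, and its conditional variance is $O(1/(n\bar p))=o(1)$. By (6.4), $-S'\ge1/C$ on $[-C_0,C_0]$ with probability tending to one.

*Part 6: conclusion.* Since $|S(\hat c_2)|\le|S(c_2)|$, Part 5 gives $|\hat c_2-c_2|\le C|S(c_2)|$. Take the inner product of the $j=d$ term of (6.3) with $\tilde\pi_d$, and use $\|\tilde\pi_d\|\ge1/C$. This gives $|\hat c_1-c_1|\le C(\delta_n+|\hat c_2-c_2|)$.

Each function inside a norm in (6.3) has a bounded $s$th derivative. On a bounded interval, the Gagliardo–Nirenberg inequality states that

$$\|\varphi'\|\le C\big(\|\varphi\|^{1-1/s}\|\varphi^{(s)}\|^{1/s}+\|\varphi\|\big).$$

Hence, for $k=0,1$,

$$\mathcal L_k(\hat g)\le C\big(\delta_n^{1-k/s}+|\hat c_1-c_1|+|\hat c_2-c_2|\big).$$

Since $\delta_n^{1-k/s}=n^{-(s-k)/(2s+1)}$, the theorem follows from (6.9). ■
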